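# AdaBelief Can Spiral to Infinity on Convex Losses Where Adam Converges

Claude

*Autonomous unpublished manuscript*

## Abstract

Adam scales its update by the size of the gradient, while AdaBelief scales it by the error in predicting the gradient. One aim of this change is to keep the stability of Adam. We show that it can destroy stability, even with exact gradients and a convex loss of two variables. We construct one smooth, strongly convex function on which AdaBelief diverges to infinity for every rational choice of $\beta_1,\beta_2\in(0,1)$, $\epsilon\ge0$ and learning rate $\alpha t^{-p}$, and for almost every real choice. Divergence occurs from a set of starting points of asymptotic density one. On the same function, Adam converges from every starting point if $\beta_1^2<\beta_2$ and $0<p\le1$.

Without strong convexity, the Hessian of the example can grow more slowly than any prescribed positive power of the distance. This is sharp: for $\epsilon>0$ and $0<p\le 1$, AdaBelief minimizes every coercive convex function with a bounded Hessian. For $\epsilon=0$ it diverges even with bounded gradient and Hessian. Two variables are necessary: if $\beta_2>\max(1/4,\beta_1^2)$ and $p\le1$, AdaBelief is globally stable on every separable convex function with a unique minimizer.

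## 1 Introduction

Adaptive optimizers are often preferred for their stability. In Adam [2] there is a simple reason for it: when $\beta_1^2<\beta_2$, no step exceeds a constant multiple of the learning rate. AdaBelief [1] gives up this bound on purpose. Its denominator measures the difference between the gradient and its exponential moving average (EMA), so it takes long steps when the gradient is predictable. Zhuang et al. [1] motivate this rule with examples in one and two dimensions, and list stability as one of its three goals.

Existing guarantees leave open whether the long steps are safe. The theorems in [1] assume a denominator that never decreases, which rules out sustained acceleration. A recent theorem without this assumption requires bounded iterates instead [6]. The known failure on the example of Reddi et al. [3] uses changing losses and is shared with Adam, and in experiments it disappears as $\beta_2$ increases [4].

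We show that AdaBelief has an instability of its own, which increasing $\beta_2$ does not remove. Our results are as follows.

- **Divergence.** On one strongly convex function of two variables, AdaBelief diverges from most distant starting points, for all rational and almost all real hyperparameters with $\beta_1,\beta_2\in(0,1)$. Adam, with $\beta_1^2<\beta_2$ and vanishing non-summable learning rates, converges on it from every start.
- **The limit of possible guarantees.** With $\epsilon>0$, exact gradients and such learning rates, a bounded Hessian suffices for AdaBelief on coercive convex losses. We show that this fails if the Hessian may grow like any positive power of the distance. It also fails if $\epsilon=0$.
- **Stability on separable losses.** For $\beta_2>\max(1/4,\beta_1^2)$ and non-increasing non-summable learning rates, AdaBelief is globally stable on every separable convex loss with a unique minimizer. No smoothness or growth condition is needed.

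## 2 Methods

### 2.1 Details of the setting

**Notations**

- $\|\cdot\|$ is the maximum norm, or the induced matrix norm.
- $f$ is *coercive* if $f(\theta)\to\infty$ as $\|\theta\|\to\infty$.
- $g_t=\nabla f(\theta_{t-1})+\xi_t$ is the observed gradient. Gradients are *exact* if $\xi_t=0$.
- A *configuration* consists of $\beta_1,\beta_2\in(0,1)$, $\epsilon\ge0$, positive learning rates $\alpha_t=\Theta(t^{-p})$ with $p\ge0$, and a bounded deterministic sequence $\xi_t$.
- A set $S\subset\mathbb R^2$ has *density one* if the fraction of $[-R,R]^2$ that it covers tends to $1$ as $R\to\infty$.
- A run *escapes* if $\log\|\theta_t\|=\Theta(\sqrt t)$ as $t\to\infty$.

We study Algorithm 2 of [1] without constraints. Starting from $m_0=s_0=0$, it performs the element-wise updates

$$
\begin{aligned}
m_t&=\beta_1m_{t-1}+(1-\beta_1)g_t,\\
s_t&=\beta_2s_{t-1}+(1-\beta_2)(g_t-m_t)^2+\epsilon,\\
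\theta_t&=\theta_{t-1}-\alpha_t\frac{m_t/(1-\beta_1^t)}{\sqrt{s_t/(1-\beta_2^t)}+\epsilon},
\end{aligned}\tag{1}
$$

with $0/0=0$.

**Comparison with Adam** Adam replaces $s_t$ by $\nu_t=\beta_2\nu_{t-1}+(1-\beta_2)g_t^2$, with $\nu_0=0$. It is often analyzed under the relaxed smoothness condition [10, 11]

$$\|\nabla^2f(\theta)\|\le L\,(1+\|\nabla f(\theta)\|).\tag{2}$$

All of our divergent examples satisfy (2).

### 2.2 Intuitive explanation for the instability of AdaBelief

This subsection is informal and is not used in the proofs.

**A straight direction accelerates** If a partial derivative stays constant and $\epsilon$ is negligible, its denominator decays roughly like $\rho^t$, where $\rho=\max(\beta_1,\sqrt{\beta_2})$. The coordinate covers a distance $R$ in $O(\log R)$ steps. Its last step is a fixed fraction of $R$, so it typically overshoots by a fixed fraction of $R$.

**A curved direction is almost frozen** On a quadratic wall, each step creates a prediction error proportional to its length. At distance $R$ this limits the step to about $\sqrt R$. In $O(\log R)$ steps, such a coordinate moves very little compared with $R$.

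**Overshoots accumulate in two dimensions** Call the four coordinate systems

$$(u,v)=(x,y),\quad(y,-x),\quad(-x,-y),\quad(-y,x)$$

the *frames* of the plane. Consider the maximum over frames of $\max(u,0)^2-v$. Its large level sets are slightly twisted squares. Along each side, $u$ is curved and $v$ is straight, so the iterate slides along the side and overshoots the corner.

The two coordinates then exchange roles. The one that overshot is now frozen, and it cannot return before the other has crossed the next side. The result is an outward square spiral. Increasing $\beta_2$ reduces the gain per corner, but the gain remains proportional to $R$ while the loss is $o(R)$.

Two obstacles remain. A positive $\epsilon$ limits the acceleration, so we let the slope along the sides grow from ring to ring. The iterate may also land too close to a corner or a ring boundary, so we choose these slopes at random.

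### 2.3 Stability analysis in non-separable and separable convex optimization

All proofs are in the appendix.

**Theorem 2.1** (Divergence in two dimensions). *For every $\delta>0$ there are constants $L,\gamma>0$ and three random functions $f_A,f_B,f_C:\mathbb R^2\to\mathbb R$. Every realization is $C^\infty$, convex and coercive, satisfies (2), and has the following property.*

- *(A) $\|\nabla^2f_A(\theta)\|\le L(1+\|\theta\|)^\delta$.*
- *(B) $f_B$ is strongly convex.*
- *(C) The gradient and Hessian of $f_C$ are bounded by $L$.*

*Fix any configuration, with $\epsilon=0$ and exact gradients in case (C). There is a constant $C$ such that, for every $R>0$ and $\theta_0$ uniform on $[-R,R]^2$ and independent of the function,*

$$\mathbb P(\text{AdaBelief escapes})\ge1-CR^{-\gamma}.$$

*In case (C), the same $C$ works when all learning rates are multiplied by any factor in $(0,1]$.*

The distributions of these functions do not depend on the configuration. We can therefore fix the loss before the hyperparameters are chosen.

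**Corollary 2.1.1.** *In each case, fix any countable family of allowed configurations. For almost every realization of the function, each configuration in the family escapes from a set of starting points of density one.*

*In particular, with exact gradients and $\alpha_t=\alpha t^{-p}$, one deterministic function has this property for all rational and Lebesgue-almost all real values of $(\beta_1,\beta_2,\epsilon,\alpha,p)$. In case (C), $\epsilon$ is held at $0$.*

With $\epsilon>0$, one might suspect that AdaBelief simply inherits the instability of gradient descent on steep functions. That instability is already present in one dimension. The next theorem shows that AdaBelief does not have it.

**Theorem 2.2** (Stability on separable losses). *Let $f(\theta)=\sum_{i=1}^df_i(\theta_i)$ be a convex function on $\mathbb R^d$ with a unique minimizer $\theta^*$, and let $g_t\in\partial f(\theta_{t-1})$. Assume $\beta_1>0$, $\max(1/4,\beta_1^2)<\beta_2<1$ and $\epsilon\ge0$. Let $\alpha_t>0$ be non-increasing with $\sum_t\alpha_t=\infty$. Then, from every starting point,*

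$$\limsup_{t\to\infty}\|\theta_t-\theta^*\|\le C\lim_{t\to\infty}\alpha_t,$$

*where $C$ depends only on $\beta_1$ and $\beta_2$.*

The last statement follows from standard descent arguments. We include it to compare the methods under identical assumptions.

**Proposition 2.3** (Convergence with vanishing learning rates). *Let $f:\mathbb R^d\to\mathbb R$ be $C^2$, convex and coercive. Assume exact gradients, $\beta_1,\beta_2\in(0,1)$, $\alpha_t\to0$ and $\sum_t\alpha_t=\infty$. Then $f(\theta_t)\to\min f$ from every starting point*

- *(a) for AdaBelief, if $\epsilon>0$ and the Hessian is bounded;*
- *(b) for Adam, if $\epsilon\ge0$, $\beta_1^2<\beta_2$ and (2) holds.*

**Table 1.** Convergence in value from every start, on every coercive convex $C^2$ loss of the given class. We take exact gradients, $\alpha_t=\alpha/\sqrt t$ and $\beta_1^2<\beta_2$.

| Class | Adam | AdaBelief |
|---|---|---|
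| Bounded Hessian, $\epsilon>0$ | yes | yes |
| Hessian $O(1+\lVert\theta\rVert^\delta)$ with $\delta>0$, and (2) | yes | **no** |
| Strongly convex, and (2) | yes | **no** |
| Bounded gradient and Hessian, $\epsilon=0$ | yes | **no** |

**Remarks** The function $f_C$ meets every assumption on the loss in Theorem 2.2 of [1]. At $\epsilon=0$, that theorem therefore becomes false if its conditions on $s_t$ are dropped. We make no claim about the variant that enforces $s_t\le s_{t+1}$.

Our examples are worst-case constructions, and the radius at which escape becomes likely can be very large. It depends on the configuration, including the learning rate in cases (A) and (B). We do not prove that one function works for all real hyperparameters simultaneously.

## 3 Related works

Reddi et al. [3] give convex online and stochastic problems on which Adam fails, and Heilman and Mohanty [12] give online examples for all momentum parameters. Zhang et al. [5] stress that the problem in [3] is chosen after the hyperparameters. They prove that, on a fixed smooth problem, Adam with large $\beta_2$ converges to a neighborhood of the critical points. The closest counterexample for AdaBelief is in [4], which runs it on the problem of [3] and observes a similar threshold in $\beta_2$. Our loss is fixed first, needs no sampling, and separates AdaBelief from Adam.

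Ibragimov and Jentzen [6] prove convergence of bounded trajectories for many optimizers, including AdaBelief, on Kurdyka–Łojasiewicz losses with locally Lipschitz gradients and suitably decaying learning rates. Theorem 2.1 shows that boundedness can fail even under strong convexity. Theorem 2.2 gives a class on which it holds.

Deterministic divergence is known for Adam with a fixed learning rate on a non-convex function [7]. It is also known for diagonal AdaGrad with a large learning rate on a convex function satisfying (2) [8]. Our picture of axis-parallel moves around nested convex sets is related to the example of Bolte and Pauwels [9] for alternating minimization. Their trajectory is bounded and decreases the loss, whereas ours is driven outward by the adaptive denominator.

## 4 Conclusion

Centering the second moment lets a coordinate accelerate geometrically while its gradient is predictable. On separable convex losses with the usual momentum parameters, the resulting overshoots shrink. With two interacting coordinates they can accumulate without limit, for any $\beta_1,\beta_2\in(0,1)$. A global guarantee for AdaBelief therefore needs assumptions that Adam can do without.

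## Broader Impact

This work is theoretical. It identifies a failure mode of an optimizer and does not measure how often that mode occurs in training.

# Appendix

## A. Basic estimates for AdaBelief

For one coordinate, write

$$e_t=g_t-m_t,\qquad a_t=\alpha_t\frac{\sqrt{1-\beta_2^t}}{1-\beta_1^t},\qquad D_t=\sqrt{s_t}+\epsilon\sqrt{1-\beta_2^t}.$$

The step is $\Delta_t=\theta_t-\theta_{t-1}=-a_tm_t/D_t$, and $a_t/\alpha_t\to1$. From (1),

$$e_t=\beta_1(g_t-m_{t-1}),\quad m_t-m_{t-1}=\tfrac{1-\beta_1}{\beta_1}e_t,\quad D_t\ge\sqrt{1-\beta_2}\,|e_t|,\quad D_t\ge\sqrt{\beta_2}\,D_{t-1}.\tag{3}$$

Once a nonzero gradient has been observed, $D_t$ stays positive.

**Lemma A.1.** *When the denominators involved are positive, the following hold with $C=C(\beta_1,\beta_2)$.*

- *(a) $|e_t|+|m_t-m_{t-1}|\le CD_t$.*
- *(b) $|\Delta_t|\le\dfrac{a_t}{a_{t-1}\sqrt{\beta_2}}|\Delta_{t-1}|+Ca_t$ for $t\ge2$.*
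- *(c) $|g_t-g_{t-1}|\le CD_t$ for $t\ge2$.*
- *(d) If one of $|g_t|$, $|m_{t-1}|$ is at least twice the other, then $|\Delta_t|\le Ca_t$.*

***Proof:*** Part (a) is immediate from (3). For (b), use $|m_t|\le|m_{t-1}|+CD_t$ and $D_t\ge\sqrt{\beta_2}D_{t-1}$. For (c), write $g_t-g_{t-1}=e_t-e_{t-1}+m_t-m_{t-1}$ and apply (a) and (3). Under the hypothesis of (d),

$$|m_t|\le\max(|g_t|,|m_{t-1}|)\le2|g_t-m_{t-1}|\le CD_t.\qquad\square$$

## B. Construction of the losses

Fix an integer $M\ge\max(9,9/\delta)$. Set $K=M+3$ in case (A), $K=2M+3$ in case (B), and $K=-5$ in case (C). Let $U_j$ be independent and uniform on $[1,2]$, and define

$$r_j=j^M,\quad w_j=r_{j+1}-r_j,\quad h_j=j^{M-2},\quad A_j=j^{K+3},\quad\kappa_j=U_jj^{-3}.$$

Since $w_j=\Theta(j^{M-1})$, there is a deterministic $j_*\ge2$ such that, for all $j\ge j_*$,

$$\kappa_jr_{j+2}<h_j,\qquad2h_{j+1}\le3h_j,\qquad w_{j-1}\ge10h_j.\tag{4}$$

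Define the increasing convex function

$$\psi_j(z)=\begin{cases}z,&z\le0,\\ z+z^2/w_j,&0\le z\le w_j,\\ 3z-w_j,&z\ge w_j.\end{cases}$$

With the outer maximum taken over the four frames, set

$$\varphi_j(\theta)=A_j\max_{(u,v)}\ \max\big\{0,\ \ \psi_j(u-r_j)-\kappa_jv,\ \ 4(u-r_j)-2w_j\big\}.$$

This function is convex and $O(A_j)$-Lipschitz. Let $\chi$ be a smooth even probability density supported in $[-1,1]^2$, and let $\chi_h(\theta)=h^{-2}\chi(\theta/h)$. Put

$$F=\sum_{j\ge j_*}\varphi_j*\chi_{h_j}.$$

The loss is $f=F$ in cases (A) and (C), and $f=F+\frac12(x^2+y^2)$ in case (B).

Each frame has one *cell* of index $j$, and a smaller *core* inside it:

$$
\begin{aligned}
\text{cell:}&\quad u\in[r_j+3h_j,\ r_{j+1}-3h_j],&&|v|\le r_{j-1};\\
\text{core:}&\quad u\in I_j:=[r_j+4h_j,\ r_{j+1}-4h_j],&&|v|\le r_{j-1}-h_j.
\end{aligned}
$$

**Lemma B.1.** *The loss has the regularity and convexity properties listed in Theorem 2.1. In a cell of index $j\ge j_*$,*

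$$\partial_vF=-U_jj^K,\qquad\partial_uF=4\sum_{j_*\le l<j}A_l+A_j\Big(1+\frac{2(u-r_j)}{w_j}\Big).\tag{5}$$

*In particular, $cj^{K+4}\le\partial_uF\le Cj^{K+5}$ there, for constants $c,C>0$.*

***Proof:*** We first record two facts.

(i) By (4), a frame with $u\le r_j-h_j$ and $|v|\le r_{j+2}$ contributes $0$ to $\varphi_j$. Hence $\varphi_j*\chi_{h_j}$ vanishes when $\|\theta\|\le r_j-2h_j$.

(ii) If $\|\theta\|\ge r_{j+1}+h_j$, then $\varphi_j=A_j(4(\|\theta\|-r_j)-2w_j)$. Indeed, the third entry with $u=\|\theta\|$ is positive and exceeds every middle entry by at least $(1-\kappa_j)\|\theta\|-r_{j+1}$. This is positive by (4).

By (i) the sum defining $F$ is locally finite, so $F$ is smooth and convex with $F(0)=0$. Jensen's inequality gives $F\ge\sum_j\varphi_j$, so $F$ is coercive.

The $l$-th summand has gradient $O(l^{K+3})$ and Hessian $O(A_l/h_l)=O(l^{K+5-M})$. In case (C) both bounds are summable, which proves (C) and (2).

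In cases (A) and (B), let $r_{j-1}\le\|\theta\|\le r_j$ with $j$ large. Only the terms $l\le j$ contribute, so $\|\nabla^2f\|=O(j^{K+6-M})$. In case (A) this is $O(j^9)=O(\|\theta\|^\delta)$. By convexity and (ii),

$$\langle\nabla f(\theta),\theta\rangle\ge f(\theta)\ge\sum_{j_*\le l\le j/2}\varphi_l(\theta)\ge cj^{K+4}\|\theta\|.$$

Thus $\|\nabla f\|\ge c'j^{K+4}$, which proves (2). Strong convexity in case (B) is clear.

Finally, take a point in a cell of index $j$. The summands with $l>j$ vanish by (i) and (4). Each summand with $l<j$ has gradient $(4A_l,0)$ in this frame, by (ii).

Within distance $h_j$ of the point, the other three frames contribute $0$ to $\varphi_j$ by (i), and $z=u-r_j$ lies in $[2h_j,w_j-2h_j]$. There we have $\kappa_j|v|<h_j$, $\psi_j(z)\ge2h_j$, and

$$\psi_j(z)-(4z-2w_j)=\frac{(w_j-z)(2w_j-z)}{w_j}\ge2h_j.$$

So $\varphi_j=A_j(z+z^2/w_j-\kappa_jv)$ on this neighborhood. Convolution with an even density preserves the gradient of a quadratic, and (5) follows. $\square$

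## C. Divergence analysis (Theorem 2.1 in main paper)

In case (C), multiply the learning rates by any $\omega\in(0,1]$. In the other cases set $\omega=1$. Thus $a_t=\Theta(\omega t^{-p})$.

Constants may depend on $M$, $K$ and the original configuration. They do not depend on $\omega$, $j$, $\theta_0$ or the $U_l$. All cell indices are taken larger than a sufficiently large constant. We write $\ell=\log(j/\omega)$ and note that

$$\omega\ell^2\le\sqrt\omega\,\ell^2\le C\log^2j.\tag{6}$$

The update (1) commutes with signed permutations of the coordinates, so we may work in any frame. Superscripts $u,v$ denote components.

### 1. Motion along one side

We say that a *leg of index $j$ starts at time $T$* if the following hold:

- $\theta_T$ lies in a core of index $j$;
- all earlier iterates lie in cells of smaller index;
- either $T=0$ or, in the frame of this core,

$$v_T<0,\qquad|m_T^u|\le j^{K+1},\qquad|m_T^v|\ge j^{K+3}.\tag{7}$$

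**Lemma C.1.** *Suppose a leg of index $j$ starts at time $T\le\ell^3$. Let $V=1$ if $T=0$, and $V=U_j$ otherwise. There are positive numbers $S_1,S_2,\dots$, determined by $j,T,m_T^v,s_T^v,\omega$ and the configuration, with $S_{k+1}\ge\Lambda S_k$ for a constant $\Lambda>1$, such that the following holds.*

*The iterate first leaves the cell at a time $T+k$ with $c\log j\le k\le C\ell$, and*

$$|u_{T+k}-u_T|<h_j,\qquad r_{j-1}<v_{T+k}\le Cr_j,\qquad|v_{T+k}-v_T-VS_k|\le Ch_j.\tag{8}$$

*If $v_{T+k}\in I_{j'}$ for some $j'\ge j+3$, we say that the leg succeeds. In that case $j'\le Cj$, and a leg of index $j'$ starts at time $T+k$.*

***Proof:*** Call the step $t=T+k$ *regular* if $1\le k\le\ell^2$ and $\theta_T,\dots,\theta_{t-1}$ all lie in the cell. At a regular step,

$$c\,\omega\ell^{-3p}\le a_t\le C\omega.$$

Write $g_t=\nabla F(\theta_{t-1})+\zeta_t$. Here $\zeta_t=\xi_t$, with $\theta_{t-1}$ added in case (B). Then $\|\zeta_t\|+\epsilon+\sqrt\epsilon\le Z$, where

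$$Z=Cj^{K-M-3}\ \text{ in cases (A) and (B)},\qquad Z=0\ \text{ in case (C)}.$$

All gradients observed so far are $O(j^{K+5})$, by Lemma B.1 and $K+5\ge0$. The same bound therefore holds for $m$ and $\sqrt s$ at all times up to $t$.

*The coordinate $u$ is almost frozen.* In this paragraph all quantities refer to $u$. The first step is $O(\omega)$ by Lemma A.1(d), using (7) or $m_0=0$. At a later regular step with $|\Delta_{t-1}|\le\omega$, Lemma A.1(b) gives $|\Delta_t|\le C\omega$.

If instead $|\Delta_{t-1}|>\omega$, the same lemma gives $|\Delta_t|\le C|\Delta_{t-1}|$. By (5) and Lemma A.1(c),

$$CD_t\ge|g_t-g_{t-1}|\ge\frac{2A_j}{w_j}|\Delta_{t-1}|-2Z\ge cj^{K+4-M}|\Delta_{t-1}|.$$

Hence $|\Delta_t|\le C\omega j^{M+1}/|\Delta_{t-1}|$. Multiplying the two bounds gives $\Delta_t^2\le C\omega j^{M+1}$. By (6), the total motion of $u$ over all regular steps is at most

$$Cj^{(M+1)/2}\log^2j<h_j.$$

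*The coordinate $v$ follows an explicit sequence.* From now on, quantities without a superscript refer to $v$. Put $\tau=U_jj^K$, so that $g_t=-\tau+\zeta_t$ and $Z/\tau=O(j^{-3})$.

The first step is again $O(\omega)$ by Lemma A.1(d). Every later regular step follows a step that stayed inside the cell. Lemma A.1(b) therefore gives

$$|\Delta_{T+k}|\le Cr_j\qquad\text{and}\qquad|\Delta_{T+k}|\le C^k.\tag{9}$$

Unrolling the recursion for $m_t$ gives $e_{T+k}=-\beta_1^k(\tau+m_T)+O(Z)$. Define

$$\sigma_k^2=(1-\beta_2)\sum_{l=1}^k\beta_2^{k-l}\beta_1^{2l}.$$

Unrolling the recursion for $s_t$ and using the triangle inequality for weighted Euclidean norms, we get

$$D_{T+k}=\big(\beta_2^ks_T+(\tau+m_T)^2\sigma_k^2\big)^{1/2}+O(Z).\tag{10}$$

Since $m_t=g_t-e_t$, Lemma A.1(a) gives

$$\Delta_t=\frac{a_t(\tau-\zeta_t)}{D_t}+O(\omega).\tag{11}$$

By (9) and (11), $D_t\ge ca_tj^{K-M}$. In cases (A) and (B) we have $a_t\ge1/j$, so $Z/D_t=O(j^{-2})$. This is trivially true in case (C).

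Define, for all $k\ge1$,

$$b_k=\frac{a_k}{\sigma_k}\quad\text{if }T=0,\qquad b_k=\frac{a_{T+k}\,j^K}{(\beta_2^ks_T+m_T^2\sigma_k^2)^{1/2}}\quad\text{if }T>0,$$

and let $S_k=b_1+\dots+b_k$. If $T=0$, then $m_T=s_T=0$. If $T>0$, then $\tau/|m_T|=O(j^{-3})$ by (7). In both cases, (10) and (11) give

$$\Delta_{T+k}=(1+O(j^{-2}))Vb_k+O(\omega).$$

Summing and using (6), at every regular step,

$$v_{T+k}-v_T=(1+O(j^{-2}))VS_k+O(\log^2j).\tag{12}$$

The left side is $O(r_j)$ by (9). Hence $S_k=O(r_j)$, and the total error in (12) is $O(h_j)$. Also $v_{T+k}\ge v_T-O(\log^2j)>-r_{j-1}$. So a regular step can leave the cell only by reaching $v>r_{j-1}$.

*The sequence grows geometrically.* Let $\rho=\max(\beta_1,\sqrt{\beta_2})<1$. We have $\sigma_k^2\ge(1-\beta_2)\beta_1^{2k}$ and $\sigma_n^2\le(1-\beta_2)n\rho^{2n}$. Therefore

$$\sigma_{k+n}^2=\beta_2^n\sigma_k^2+\beta_1^{2k}\sigma_n^2\le(n+1)\rho^{2n}\sigma_k^2.$$

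Since $a_{t+n}/a_t\ge c(n+1)^{-p}$, it follows that

$$b_{k+n}\ge c(n+1)^{-p-1/2}\rho^{-n}b_k\ge c'\rho^{-n/2}b_k.\tag{13}$$

Thus $S_k\le Cb_{k+1}$, which gives $S_{k+1}\ge\Lambda S_k$.

Next, $b_1\ge c\,\omega\ell^{-3p}j^{-5}\ge e^{-C\ell}$, while $b_k\le S_k=O(r_j)$ at regular steps. By (13), every regular step has $k\le C\ell<\ell^2-1$. The iterate must therefore leave the cell at a regular step, and (8) holds at that step. To leave, $v$ must travel at least $h_j$, so (9) gives $k\ge c\log j$.

*The next leg starts.* Suppose the leg succeeds at time $t$. Then $j'\le Cj$ by (8). The last step in $v$ has length at least $r_{j+3}-r_{j-1}\ge j$, so

$$|e_t^v|\le CD_t^v=\frac{Ca_t|m_t^v|}{|\Delta_t^v|}\le\frac12|m_t^v|.$$

Hence $|m_t^v|\le2|g_t^v|\le6j^K\le(j')^{K+1}$. Every gradient in $u$ during the leg was at least $cj^{K+4}$, so

$$m_t^u\ge(1-\beta_1)cj^{K+4}-j^{K+1}\ge(j')^{K+3}.$$

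In the frame $(u',v')=(v,-u)$ we have $u_t'\in I_{j'}$ and $0<-v_t'\le r_{j+1}\le r_{j'-1}-h_{j'}$. Thus $\theta_t$ lies in a core of index $j'$, and (7) holds there. $\square$

### 2. Probability that a leg succeeds

With $C$ as in (8), let $B_j$ be the closed $Ch_j$-neighborhood of

$$(r_{j-1},Cr_j]\setminus\bigcup_{j'\ge j+3}I_{j'}.$$

It is covered by one interval of length $O(j^{M-1})$ and $O(j)$ intervals of length $O(h_j)$. So its measure is $|B_j|=O(r_j/j)$, and it lies in $[r_j/2,C'r_j]$. By (8), a leg can fail only if

$$v_T+VS_k\in B_j\quad\text{for some }k\ge1.\tag{14}$$

**The first leg** For $T=0$, the numbers $S_k$ depend neither on $\theta_0$ nor on the $U_l$. Call a point of a core *good* if (14) is false for it. The first leg from a good point always succeeds.

Only the terms $S_k=O(r_j)$ can exclude a value of $v_0$. Those with $S_k\le h_j$ together exclude a subset of the $h_j$-neighborhood of $B_j$, which has measure $O(r_j/j)$. By geometric growth there are $O(\log j)$ others, and each excludes measure at most $|B_j|$.

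The four cores cover all but a fraction $O(1/j)$ of the ring $r_j\le\|\theta\|<r_{j+1}$. Hence all but a fraction $O(\log j/j)$ of this ring is good.

**Later legs** Suppose a leg of index $j$ starts at time $0<T\le\ell^3$. All earlier gradients were evaluated in cells of smaller index, and by (5) they involve only the $U_l$ with $l<j$. Changing the $U_l$ with $l\ge j$ thus leaves the run up to time $T$ unchanged. Conditionally on that run, $U_j$ is uniform on $[1,2]$ and the $S_k$ are fixed.

For any Borel set $B\subset[r_j/2,C'r_j]$, we then have the conditional bound

$$\mathbb P(v_T+U_jS_k\in B\text{ for some }k)\le C|B|/r_j.\tag{15}$$

Indeed, since $-r_j\le v_T<0$, the event requires $S_k\in[r_j/4,(C'+1)r_j]$. There are $O(1)$ such $k$, and each contributes at most $|B|/S_k$.

Taking $B=B_j$ shows that the leg fails with conditional probability at most $C/j$.

For $0<\eta\le1$, success with $j'<(1+\eta)j$ confines the exit value of $v$ to an interval of length $O((\eta+1/j)r_j)$. By (8) and (15), this has conditional probability $O(\eta+1/j)$. Fix a constant $\eta$ that makes it at most $1/2$ for large $j$. Then, conditionally on the run up to time $T$,

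$$\mathbb E\Big[\frac{\mathbf 1_{\text{success}}}{j'}\Big]\le\frac qj,\qquad q:=\frac12+\frac1{2(1+\eta)}<1.\tag{16}$$

### 3. Proof of Theorem 2.1

Fix a good starting point of index $j_0$. Number the legs from $0$, and let $J_n$ and $T_n$ be the index and starting time of leg $n$. For $n\ge1$ define

$$
\begin{aligned}
G_n&=\{\text{legs }0,\dots,n-1\text{ succeed, and }J_i\ge\sqrt{j_0}\,q^{-i/2}\text{ for all }i<n\},\\
H_n&=G_n\cap\{J_n\ge\sqrt{j_0}\,q^{-n/2}\}.
\end{aligned}
$$

The event $G_1$ is certain. On $H_n$ we have $n=O(\log J_n)$. By induction, Lemma C.1 applies to all earlier legs, so

$$T_n\le Cn\log(J_n/\omega)\le\log^3(J_n/\omega).$$

Hence it applies to leg $n$ too.

By (16), $\mathbb E[\mathbf 1_{G_n}/J_n]\le q^{n-1}/j_0$. Markov's inequality and the failure bound $C/J_n$ give

$$\mathbb P(G_n\setminus H_n)\le\frac{q^{n/2-1}}{\sqrt{j_0}},\qquad\mathbb P(H_n\setminus G_{n+1})\le\frac{Cq^{n-1}}{j_0}.$$

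Summing over $n$, all the events $G_n$ occur with probability at least $1-Cj_0^{-1/2}$.

On that event, $q^{-n/2}\le J_n\le C^nj_0$, so $\log J_n=\Theta(n)$ as $n\to\infty$. For fixed $\omega$ and $j_0$, leg $n$ then lasts $\Theta(n)$ steps, and $T_n=\Theta(n^2)$. During leg $n$ we have $\|\theta_t\|=\Theta(J_n^M)$. Thus $\log\|\theta_t\|=\Theta(\sqrt t)$, and the run escapes.

A uniform starting point in ring $j$ therefore fails to escape with probability $O(j^{-1/2})$. The ring has area $O(j^{2M-1})$. For a uniform point of $[-R,R]^2$ with $R\ge1$, the failure probability is at most

$$\frac C{R^2}\Big(1+\sum_{j\le R^{1/M}}j^{2M-3/2}\Big)=O\big(R^{-1/(2M)}\big).$$

For $R<1$ the claim is trivial. This proves the theorem with $\gamma=1/(2M)$ and a constant independent of $\omega$. $\square$

### 4. Proof of Corollary 2.1.1

The iterates are Borel functions of the starting point, the $U_j$ and the scalar hyperparameters, so escape is a measurable event.

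Fix a configuration. Let $Y(R)$ be the fraction of $[-R,R]^2$ from which the run does not escape. Theorem 2.1 gives $\sum_k\mathbb E\,Y(2^k)<\infty$, so $Y(2^k)\to0$ almost surely. Since $Y(R)\le4Y(2^k)$ for $2^{k-1}\le R\le2^k$, the escaping set has density one almost surely.

A countable intersection proves the first claim. Fubini's theorem gives the claim about almost all real hyperparameters. $\square$

## D. Stability analysis for separable losses (Theorem 2.2 in main paper)

It suffices to treat one coordinate, with minimizer $0$. Whenever $\theta_{t-1}\ne0$, the subgradient $g_t$ is nonzero and has the sign of $\theta_{t-1}$. If every $g_t$ is zero, there is nothing to prove. Otherwise $D_t>0$ for all large $t$.

Fix $\lambda$, depending only on $\beta_1,\beta_2$, with

$$\beta_2^{-1/2}<\lambda<\min(2,1/\beta_1).$$

Fix any $\bar\alpha>\lim\alpha_t$. Since $\alpha_t$ is non-increasing and $a_t/\alpha_t\to1$, (3) and Lemma A.1(b) give, for all large $t$,

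$$a_t\le\bar\alpha,\qquad\frac{a_t}{D_t}\le\lambda\frac{a_{t-1}}{D_{t-1}},\qquad|\Delta_t|\le\lambda|\Delta_{t-1}|+C\bar\alpha.\tag{17}$$

We consider only such times.

**Uphill motion is short** Suppose $g_t<0\le m_t$. Then $m_t\le|e_t|$ and $m_t\le\beta_1m_{t-1}$. Hence

$$|\Delta_t|\le C\bar\alpha\qquad\text{and}\qquad|\Delta_t|\le\beta_1\lambda|\Delta_{t-1}|.$$

As $\beta_1\lambda<1$, any consecutive sequence of such steps has total length at most $C\bar\alpha$. The same holds with the signs reversed.

**Overshoots contract** Call $t$ a *turn* if $m_t\ne0$ and $m_tm_{t-1}\le0$. At a turn, $|m_t|\le|m_t-m_{t-1}|$, so $|\Delta_t|\le C\bar\alpha$. By symmetry assume $m_t>0$. Then $g_t>0$, so $X:=\theta_{t-1}\ge0$.

Until the next turn, the iterates are non-increasing. Let $d_1,d_2,\dots$ be the lengths of these steps. If the iterates stay nonnegative, they remain in $[0,X]$. The next turn, if there is one, then occurs at $0$, because it requires a negative subgradient to have been observed.

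Otherwise, let step $k$ be the first to end below $0$, and put $d_i=0$ for $i\le0$. By (17), $d_{i+1}\le\lambda d_i+C\bar\alpha$ for all $i<k$. Hence

$$d_{k-i}\ge\lambda^{-i}d_k-\frac{C\bar\alpha}{\lambda-1}\qquad(i\ge1).$$

Since $\lambda<2$, there is an $n=n(\lambda)$ with $q^{-1}:=\sum_{i=1}^n\lambda^{-i}>1$. Sum over $i\le n$ and use $\sum_{i<k}d_i\le X$. This gives $d_k\le qX+C\bar\alpha$.

The remaining steps before the next turn are uphill. So in both cases the iterates stay in $[-qX-C\bar\alpha,\ X]$, and the next turn occurs at distance at most $qX+C\bar\alpha$ from $0$. If there are infinitely many turns, then

$$\limsup_t|\theta_t|\le\frac{C\bar\alpha}{1-q}.$$

**Finitely many turns** In this case $\theta_t$ is eventually monotone. It is bounded by the uphill estimate, so it converges to some $z$.

Suppose $z\ne0$. Then $g_t$ is bounded, and it eventually has a fixed sign and stays away from $0$. Hence $|m_t|/D_t$ is eventually bounded below by a positive number. Since $\sum_ta_t=\infty$, this contradicts convergence. So $z=0$.

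Letting $\bar\alpha\downarrow\lim\alpha_t$ completes the proof. $\square$

## E. Proof of Proposition 2.3

For both methods, $e_t=g_t-m_t$ satisfies

$$e_{t+1}=\beta_1(e_t+g_{t+1}-g_t).\tag{18}$$

**(a) AdaBelief** Use Euclidean norms in this part. The bounded Hessian, (18) and Young's inequality give

$$
\begin{aligned}
\|e_{t+1}\|^2&\le\beta_1\|e_t\|^2+C\|\Delta_t\|^2,\\
f(\theta_t)&\le f(\theta_{t-1})+\langle m_t,\Delta_t\rangle+\tfrac{1-\beta_1}2\|e_t\|^2+C\|\Delta_t\|^2.
\end{aligned}
$$

We have $\langle m_t,\Delta_t\rangle\le0$. Since $D_t\ge\sqrt\epsilon$, we also have $\|\Delta_t\|^2\le a_t\epsilon^{-1/2}|\langle m_t,\Delta_t\rangle|$. So for large $t$, the quantity $\Phi_t=f(\theta_{t-1})+\|e_t\|^2$ satisfies

$$\Phi_{t+1}\le\Phi_t-\tfrac12|\langle m_t,\Delta_t\rangle|-\tfrac{1-\beta_1}2\|e_t\|^2.$$

Hence $e_t\to0$ and $f(\theta_t)$ converges. By coercivity the iterates are bounded, and so is $D_t$. Therefore $\sum_ta_t\|m_t\|^2<\infty$, which gives $\liminf\|g_t\|=0$. By convexity, the limit of $f(\theta_t)$ is $\min f$.

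**(b) Adam** Since $\beta_1^2<\beta_2$, the Cauchy–Schwarz inequality gives $|m_t|\le C\sqrt{\nu_t}$ in each coordinate. Thus $\|\Delta_t\|\le C\alpha_t$.

Let $\Gamma_t=1+\|g_t\|$. By (2) and Grönwall's inequality, $\|\nabla f-g_t\|\le C\alpha_t\Gamma_t$ on the segment from $\theta_{t-1}$ to $\theta_t$. In particular $\Gamma_{t+1}/\Gamma_t\to1$. Then (18) and the recursion for $\nu_t$ give

$$\|e_t\|=o(\Gamma_t),\qquad\|\nu_t\|=O(\Gamma_t^2).$$

Fix $\eta>0$. By convexity and coercivity, $\|\nabla f\|$ is bounded away from $0$ on the set $\{f\ge\min f+\eta\}$. Suppose $t$ is large and $\theta_{t-1}$ lies in this set. We bound the terms of $f(\theta_t)-f(\theta_{t-1})$ as follows.

- The largest coordinate of $g_t$ contributes at most $-c_\eta\alpha_t\Gamma_t$ to $\langle g_t,\Delta_t\rangle$, for some $c_\eta>0$.
- A coordinate contributes positively only if $g_{t,i}m_{t,i}<0$. Then $|g_{t,i}|\le|e_{t,i}|$, so its contribution is $o(\alpha_t\Gamma_t)$.
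- The Taylor remainder is $O(\alpha_t^2\Gamma_t)$.

So $f$ decreases by at least $c_\eta\alpha_t/2$ at such a step. A step from the bounded set $\{f<\min f+\eta\}$ changes $f$ by $O(\alpha_t)$. Since $\alpha_t\to0$ and $\sum_t\alpha_t=\infty$, we conclude that $\limsup f(\theta_t)\le\min f+\eta$. As $\eta$ was arbitrary, the claim follows. $\square$
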